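# LOWER BOUNDS FOR FINDING STABLE SOLUTIONS UNDER SUBSTITUTABILITY WITH TIES

Claude

*Autonomous unpublished manuscript*

**Abstract** Farooq and Tamura expressed substitutability of a cost function by two properties, (SC¹) and (SC²), which are equivalent for set functions when imposed under all linear prices. We show that, without prices, one property is exponentially weaker than both for computing a stable solution. Consider a two-sided market with a fixed number $n$ of commodities, each of capacity $N$, and oracle access to the choices. If both sides have cost functions with both properties, then $O(\log^n N)$ calls suffice. If one side loses (SC¹), or (SC²), or the representation of its choices by a cost function, a stable solution still exists. However, already for $n=4$, $6$ and $4$ respectively, finding one takes $\Theta(N)$ deterministic calls and is PLS-hard. This holds even when the other side has a fixed M♮-convex cost function.

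**Keywords:** Discrete optimization, game theory, stable matching, oracle complexity

## 1. Introduction

Substitutability underlies the existence theorems for generalized stable marriage models of Sotomayor [17], Alkan and Gale [1] and Fleiner [12]. Eguchi, Fujishige and Tamura [7] treated M♮-concave utilities on the integer lattice and found a stable solution by deferred acceptance. Their bound on the number of iterations is linear in the capacities, and hence exponential in the binary length of the capacities.

Farooq and Tamura [10] isolated the two properties on which such arguments rest. Let $V$ be a set of $n$ commodities and let $I=\{0,\dots,N\}$. A *cost function* is a function $f:I^V\to\mathbf R\cup\{+\infty\}$ with $f(0)$ finite. Its choices under a quota $z\in I^V$ form the set $C_f(z)=\arg\min\{f(y)\mid y\le z\}$. With $\wedge$ and $\vee$ denoting componentwise minimum and maximum, the properties of $C=C_f$ are as follows.

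**(SC¹)** If $z\ge z'$ and $x\in C(z)$, then some $x'\in C(z')$ satisfies $x\wedge z'\le x'$.

**(SC²)** If $z\ge z'$ and $x'\in C(z')$, then some $x\in C(z)$ satisfies $x\wedge z'\le x'$.

The first lets an agent stand by its offers when quotas shrink. The second lets it stand by its rejections when quotas grow. They coincide when there are no ties. It is shown in [10] that they are independent in general, and that either one, required of all linear perturbations of a set function, characterizes M♮-convexity. Farooq and Shioura [9] carried the characterization over to the integer lattice. The two properties are also studied for choice correspondences that come from no cost function [3, 4, 17].

Without ties, stable solutions correspond to fixed points of a monotone map [12]. The nested binary search of Dang, Qi and Ye [6] then needs only $O(\log^nN)$ evaluations. This also covers M♮-convex functions, whose ties can be broken by a small linear perturbation. For monotone maps, Etessami et al. [8] proved an $\Omega(\log^2N)$ lower bound and membership in PLS ∩ PPAD. Recent work gives faster algorithms, and superpolynomial lower bounds when the dimension grows [5, 18]. In fixed dimension all these bounds are polylogarithmic in $N$. We know of no earlier lower bound for finding a stable solution under substitutability that grows as a power of $N$.

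This paper determines which of the hypotheses of [10] are needed for a polylogarithmic bound when prices are absent and $n$ is fixed. We prove that two cost functions with both properties admit such a bound, although their ties cannot always be broken in a substitutable way. Our main result, Theorem 4.1, is that (SC¹), (SC²) and the cost function are each indispensable. If any one of them is dropped on one side, then deferred acceptance is optimal among deterministic algorithms up to a constant factor, and the problem is PLS-hard, with at most six commodities. Theorem 4.2 treats markets in which one side has (SC¹) and the other has (SC²). There the jump from polylogarithmic to linear complexity occurs exactly at three commodities.

## 2. Stable Solutions and Local Search

We write $\mathbf 1$ for the all-one vector, $\mathbf N=N\mathbf 1$, $\chi_v$ for a unit vector, and $|x|$ for the sum of the components of $x$. The set of integer vectors $x$ with $\ell\le x\le u$ is denoted by $[\ell,u]$.

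A *choice correspondence* $C$ assigns a nonempty set $C(z)\subseteq[0,z]$ to each $z\in I^V$. We always require it to be *consistent*: if $x\in C(z)$ and $x\le z'\le z$, then $x\in C(z')$. Every $C_f$ is consistent.

A *market* is a pair $(C,C')$ of choice correspondences. As in [7], a vector $x$ is a *stable solution* if there are quotas $z,z'$ such that
$$z\vee z'=\mathbf N,\qquad x\in C(z)\cap C'(z').$$
We call $x$ *pairwise stable* if $x\in C(x)\cap C'(x)$ and $x\in C(x+\chi_v)\cup C'(x+\chi_v)$ for every $v$ with $x(v)<N$. By consistency, stable solutions are pairwise stable. Our algorithms find stable solutions, while our lower bounds apply even to pairwise stable vectors.

An *oracle call* specifies an agent, a quota $z$ and a box $[\ell,u]$. It returns a choice of that agent under $z$ that lies in the box, or reports that there is none. For a cost function, this amounts to two minimizations over boxes. Randomized algorithms must succeed with probability at least $2/3$. In statements about the class PLS [13], $N$ is written in binary, and the oracles are circuits promised to satisfy the stated hypotheses.

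The next theorem is the deferred acceptance argument of [7]. We include a proof to show which hypotheses it uses.

**Theorem 2.1** *If $C$ satisfies (SC¹) and $C'$ satisfies (SC²), then a stable solution exists and can be found with $2nN+1$ calls.*

*Proof.* We maintain $x\in C(z)$ and $y\in C'(z')$ with $x\ge y$ and $z\vee z'=\mathbf N$, starting from $z=\mathbf N$ and $z'=y=0$. Suppose that $x(v)>y(v)$. If $z'(v)<N$, increase $z'(v)$ by one. Then (SC²) supplies a new choice that is at most $y+\chi_v$. Otherwise decrease $z(v)$ by one. Then (SC¹) supplies a new choice that is at least $x-\chi_v$. Each step takes one call and preserves the invariants, and $x=y$ holds after at most $2nN$ steps. ■

For the lower bounds, assume that $N$ is large and put $M=\lfloor (N-1)/6\rfloor$ and $L=3M$. The numbers $0,3,\dots,L$ are called *nodes*. An instance of ITER is a map $S$ from nodes to nodes with $S(a)\ge a$ for all $a$ and $S(0)>0$. A node $a$ is *active* if $S(a)>a$. A *solution* is an active node $a$ for which $S(a)$ is not active.

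When $S$ is given by a circuit, finding a solution is PLS-complete [14] (see also [11]). Our form is obtained from the usual one by relabeling the nodes and replacing $S(a)$ with $\max\{S(a),a\}$. The following query bounds are standard (cf. [2]).

**Lemma 2.1** *ITER requires $M-1$ evaluations of $S$ for deterministic algorithms and $\Omega(\sqrt M)$ evaluations for randomized algorithms.*

*Proof.* An adversary keeps a current node, initially $0$. It answers a query at the current node with the next unqueried node, which becomes current. It answers any other new query $a$ with $a$. After at most $M-2$ queries there remain unqueried nodes $c<c'<c''$, with $c$ current. Setting $S(c)=c'$ and making all other unqueried nodes inactive leaves $c$ as the only solution. Changing $S(c')$ to $c''$ leaves $c'$ as the only solution. This proves the first bound.

For the second, take $k=\lfloor\sqrt{M-1}\rfloor$ consecutive blocks of $k$ nodes strictly between $0$ and $L$. Choose $a_j$ independently and uniformly from the $j$th block. Let $S$ map $0=a_0\mapsto a_1\mapsto\dots\mapsto a_k\mapsto L$ and fix all other nodes. The only solution is $a_k$.

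Consider a deterministic algorithm making $Q\le k/4$ queries, the last of them at its output. Call a query *lucky* if it is at some $a_j$, $1\le j\le k$, before $a_{j-1}$ has been queried. Until a lucky query occurs, each unrevealed $a_j$ is uniform on the unqueried part of its block. Hence a lucky query occurs with probability at most $Q/(k-Q)\le1/3$. Without one, $a_k$ is not reached. Yao's principle completes the proof. ■

## 3. Hard Markets

We say that markets built from the instances $S$ *encode ITER* if two conditions hold.

- Every oracle call can be answered with $O(1)$ evaluations of $S$, in time polynomial in $\log N$.
- A solution of ITER can be read from any pairwise stable vector in polynomial time, without evaluating $S$.

The encoding is *strong* if the $O(1)$ evaluations determine the whole choice set under the queried quota. In this section, subscripts on vectors denote components.

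### 3.1. Inputs and outputs

Divide the commodities into $k$ *inputs* and $d$ *outputs*. All our hard agents have choices of the form
$$C(x,z)=\{x\}\times C_x(z)\qquad(x\in I^k,\ z\in I^d),\tag{3.1}$$
so they always exhaust their input quotas. Given functions $h_x:I^d\to\{0,\dots,K-1\}$, the cost function
$$f(x,w)=h_x(w)-K|x|\tag{3.2}$$
has this form, with $C_x(z)=\arg\min\{h_x(w)\mid w\le z\}$. For quotas $(x,z)\ge(x',z')$, the inequality in (SC¹) and (SC²) becomes $w\wedge z'\le w'$, where $w\in C_x(z)$ and $w'\in C_{x'}(z')$.

We call $w$ *final at $x$* if $w\in C_x(w)$ and $w\in C_x(w+\chi_i)$ whenever $w_i<N$. If the other agent always exhausts its quotas on the outputs of $C$, then $w$ is final at $x$ for every pairwise stable $(x,w)$.

For $k=d$, the other agent will have the cost function
$$g_0(x,w)=\begin{cases}-|x|-2|w|&\text{if }x+w\le\mathbf N,\\+\infty&\text{otherwise.}\end{cases}$$
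This is a linear function on an integral polymatroid, so it is M♮-convex [15]. Its only choice under $(x,z)$ is $(x\wedge(\mathbf N-z),z)$, and it satisfies (SC¹) and (SC²).

**Lemma 3.1** *Let $C$ have the form (3.1) with $k=d$. If $(x,w)$ is pairwise stable for $(C,C_{g_0})$, then $w=\mathbf N-x$ and $w$ is final at $x$.*

*Proof.* Since $(x,w)\in C_{g_0}(x,w)$, we have $x+w\le\mathbf N$. If $x_i+w_i<N$, both agents take the additional unit under the quota $(x+\chi_i,w)$, which contradicts pairwise stability. Finally, $g_0$ always exhausts its quotas on the outputs. ■

For a family of nonempty sets $H(x)\subseteq I^d$, we consider two conditions, each required for all $x\ge x'$.

**(P1)** Every member of $H(x)$ is at most some member of $H(x')$.

**(P2)** Every member of $H(x')$ is at least some member of $H(x)$.

These are the two halves of the weak set order used in fixed point theorems for correspondences [16].

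**Lemma 3.2** *Let $H$ satisfy (P2). Put $h_x(w)=0$ for $w\in H(x)$ and $h_x(w)=dN+1-|w|$ otherwise. Then the function (3.2) satisfies (SC²), and every $w$ that is final at $x$ belongs to $H(x)$.*

*Proof.* We have $C_x(z)=H(x)\cap[0,z]$ if this set is nonempty, and $C_x(z)=\{z\}$ otherwise. Let $(x,z)\ge(x',z')$ and $w'\in C_{x'}(z')$. If $w'=z'$, every $w\in C_x(z)$ satisfies $w\wedge z'\le w'$. Otherwise $w'\in H(x')$, and (P2) gives $w\in H(x)$ with $w\le w'\le z$. This proves (SC²).

Let $w$ be final at $x$. If $w_i<N$ for some $i$, then $w\in C_x(w+\chi_i)$ forces $w\in H(x)$. If $w=\mathbf N$, then $w\in C_x(\mathbf N)=H(x)$. ■

### 3.2. Dropping (SC¹) or the cost function

We draw an instance of ITER along rows and columns of the plane, in the spirit of [11]:
$$\begin{aligned}
U_1&=\{(t,a)\mid a\text{ active},\ a\le t<S(a)\},\\
U_2&=\{(a,t)\mid a\text{ active},\ 0\le t<a\},\\
T&=\{(S(a),a)\mid a\text{ a solution}\}.
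\end{aligned}$$
Their union $U$ lies in $[0,L\mathbf 1]$ and contains $0$. Moreover $U_i+\chi_i\subseteq U$, because a row ends in $U_2\cup T$ and a column ends in $U_1$. Membership of $q$ in these sets depends only on the values of $S$ at those of $q_1,q_2$ that are nodes.

For $q\in I^2$, let $F(q)$ consist of the following vectors:

- $(\min\{q_1+1,L\},\,q_2-1)$, if $q_2>0$;
- $(q_1-1,\,\min\{q_2+1,L\})$, if $q_1>0$;
- $q+\chi_i$, if $q\in U_i$;
- $q$, if $q\in T$.

The first two are the diagonal moves of the herringbone maps of [8]. A herringbone uses only the move that points toward its hidden path, which permits binary search. Ties allow us to offer both.

**Lemma 3.3** *The set $F(q)$ is nonempty, and $q\in F(q)$ holds only for $q\in T$. If $q\le q'$, then every member of $F(q)$ is at most some member of $F(q')$.*

*Proof.* The first sentence follows from the definition and $0\in U_1$. For the second, we may assume $q'=q+\chi_j$. The two diagonal moves are nondecreasing in $q$. Any other $y\in F(q)$ lies in $U$. If $y=q'$, then $F(q')$ contains $q'$ or some $q'+\chi_i$. If $y\ne q'$, then $y_j=q_j$, and $y_k\le\min\{q_k+1,L\}$ for the other index $k$. Thus $y$ is at most the diagonal move from $q'$ that lowers component $j$. ■

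**Lemma 3.4** *ITER is strongly encoded by markets $(C_f,C_{g_0})$ with four commodities in which $f$ satisfies (SC²).*

*Proof.* By Lemma 3.3, $H(x)=\mathbf N-F(x)$ satisfies (P2). Take $f$ from Lemma 3.2. If $(x,w)$ is pairwise stable, Lemmas 3.1 and 3.2 give $\mathbf N-x=w\in H(x)$. Hence $x\in T$, and $x_2$ is a solution. Two evaluations of $S$ suffice to list $H(x)$, and therefore $C_x(z)$. ■

**Lemma 3.5** *ITER is strongly encoded by markets $(C,C_{g_0})$ with four commodities in which $C$ is a choice correspondence satisfying both (SC¹) and (SC²).*

*Proof.* Put $c=(N-L)\mathbf 1$ and define
$$F^+(x)=\begin{cases}c+F(x-c)&\text{if }x\ge c,\\ \{c\}&\text{otherwise,}\end{cases}\qquad F^-(x)=\mathbf N-F^+(\mathbf N-x).$$
Let $x\ge x'$. By Lemma 3.3, every member of $F^+(x')$ is at most some member of $F^+(x)$. By reflection, every member of $F^-(x)$ is at least some member of $F^-(x')$. Furthermore, all values of $F^-$ lie in $[0,L\mathbf 1]$, all values of $F^+$ lie in $[c,\mathbf N]$, and $L<N-L$. Consequently
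$$H(x)=\mathbf N-\bigl(F^+(x)\cup F^-(x)\bigr)$$
satisfies (P1) and (P2). Define $C$ by (3.1) and
$$C_x(z)=\begin{cases}H(x)&\text{if }H(x)\subseteq[0,z],\\ (H(x)\cap[0,z])\cup\{z\}&\text{otherwise.}\end{cases}$$
This is consistent, since a member of $H(x)$ is chosen whenever it is feasible and any other choice equals the quota.

Property (SC²) follows from (P2) exactly as in Lemma 3.2. For (SC¹), let $(x,z)\ge(x',z')$. If $H(x')\not\subseteq[0,z']$, take $w'=z'$. Otherwise (P1) gives $H(x)\subseteq[0,z]$. The two choice sets are then $H(x)$ and $H(x')$, and (P1) provides $w'$.

As in Lemma 3.2, a vector that is final at $x$ lies in $H(x)$. By Lemma 3.1, a pairwise stable $(x,w)$ therefore satisfies $x\in F^+(x)\cup F^-(x)$. Hence $x-c\in T$ if $x\ge c$, and $\mathbf N-x-c\in T$ otherwise. Finally, $H(x)$ can be listed with $O(1)$ evaluations of $S$. ■

### 3.3. Dropping (SC²)

For a cost function, (SC¹) imposes an exchange property on tied choices, so the set of minimizers can no longer be prescribed freely. We replace the planar paths by ribbons of width one in $I^3$. With $\varepsilon$ ranging over $\{0,1\}$, let
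$$\begin{aligned}
R_1&=\{(t,\ a+\varepsilon,\ a)\mid a\text{ active},\ a\le t<S(a)\},\\
R_2&=\{(S(a),\ t,\ a+\varepsilon)\mid a\text{ active},\ a\le t<S(a)\},\\
R_3&=\{(a+\varepsilon,\ a,\ t)\mid a\text{ active},\ 0\le t<a\},\\
T'&=\{(S(a),\ S(a),\ a+\varepsilon)\mid a\text{ a solution}\},
\end{aligned}$$
and let $R$ be their union. We have $0\in R_1$ and
$$R_i+\chi_i\subseteq R.\tag{3.3}$$
Indeed, a step beyond the last value of $t$ leads from $R_1$ into $R_2$, from $R_2$ into $R_3\cup T'$, and from $R_3$ into $R_1$.

Indices are read modulo 3, and $\bar q_k=3\lfloor q_k/3\rfloor$. For $q\in R_i$ we have
$$q_{i-1}=\bar q_{i-1},\qquad q_{i+1}\in\{\bar q_{i+1},\,\bar q_{i+1}+1\}.\tag{3.4}$$
Let $\varphi_1=S$, and let $\varphi_2$ and $\varphi_3$ be the identity. By the definitions, $r_i<\varphi_i(\bar r_{i-1})$ for $r\in R_i$, whereas $r'_i=\varphi_i(\bar r'_{i-1})$ for $r'\in R_{i+1}$. Hence
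$$r\in R_i,\quad r'\in R_{i+1},\quad \bar r_{i-1}=\bar r'_{i-1}\quad\Longrightarrow\quad r_i<r'_i.\tag{3.5}$$
In particular, $R_1,R_2,R_3$ are pairwise disjoint.

We say that $p\in R_j$ *excludes* a pair $(q,w)$ if $q\le p$, if $w_k\ge p_k$ for both indices $k\ne j$, and if
$$w_{j-1}>p_{j-1}\quad\text{or}\quad w_{j+1}>\bar p_{j+1}+1.\tag{3.6}$$
Thus $w$, viewed along direction $j$, lies above $p$ but outside the ribbon through $p$. For $q\in I^3$, let $D(q)$ be the set of all $w\in I^3$ such that

1. $w\le q+\mathbf 1$;
2. $[q,w]\subseteq R$, which is vacuous unless $w\ge q$;
3. no point of $R_1\cup R_2\cup R_3$ excludes $(q,w)$.

**Lemma 3.6** *The sets $D(q)$ have the following properties.*

*(a) $0\in D(q)$. If $w\in D(q)$, $0\le w'\le w$ and $q'\ge q$, then $w'\in D(q')$.*

*(b) If $q\in R_i$ and $w\in D(q)$, then the vector $w'$ obtained from $w$ by setting $w'_i=q_i+1$ belongs to $D(q)$.*

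*Proof.* (a) Each of the three conditions is preserved when $w$ decreases or $q$ increases. For $w=0$, condition 2 follows from $0\in R$, and (3.6) is impossible.

(b) We have $w'\in I^3$ by (3.3), and condition 1 is clear. For condition 2, assume $w'\ge q$. Since $q$ does not exclude $(q,w)$, we have $w_{i-1}=q_{i-1}$ and $w_{i+1}\le\bar q_{i+1}+1$. Every point of $[q,w']$ is therefore $r$ or $r+\chi_i$, where $r\in R_i$ differs from $q$ at most in the value of $\varepsilon$. Such points lie in $R$ by (3.3).

For condition 3, suppose that $p\in R_j$ excludes $(q,w')$. Then $j\ne i$, because exclusion by a point of $R_i$ does not depend on $w_i$. Let $k$ be the third index. From $q_k\le p_k\le w'_k\le q_k+1$ and (3.4), we obtain $\bar p_k=\bar q_k$.

If $j=i-1$, then $k=j-1$. Applying (3.5) to $r=p$ and $r'=q$ gives $p_j<q_j$, which contradicts $q\le p$.

If $j=i+1$, then $k=i-1=j+1$. Applying (3.5) to $r=q$ and $r'=p$ gives $q_i<p_i$, so that $w'_{j-1}=q_i+1\le p_{j-1}$. Moreover, (3.4) gives $w'_{j+1}\le q_k+1=\bar p_{j+1}+1$. This contradicts (3.6). ■

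**Lemma 3.7** *ITER is strongly encoded by markets $(C_f,C_{g_0})$ with six commodities in which $f$ satisfies (SC¹).*

*Proof.* For $x\in I^3$ put $q=\mathbf N-x$, and define $f$ by (3.2) with
$$h_x(w)=\begin{cases}q_i+1-w_i&\text{if }w\in D(q)\text{ and }q\in R_i,\\ 0&\text{if }w\in D(q)\text{ and }q\notin R_1\cup R_2\cup R_3,\\ N+1&\text{if }w\notin D(q).\end{cases}$$
Since $h_x(0)\le N$, every choice belongs to $D(q)$.

To prove (SC¹), let $(x,z)\ge(x',z')$ and $w\in C_x(z)$, and put $q'=\mathbf N-x'\ge q$. By Lemma 3.6(a), $u=w\wedge z'$ lies in $D(q')$. If $q'\notin R_1\cup R_2\cup R_3$, then $u\in C_{x'}(z')$. If $q'\in R_i$, raise $u_i$ to $\min\{z'_i,q'_i+1\}$. The resulting vector lies in $D(q')$ by Lemma 3.6. It has the largest possible $i$th component in $D(q')\cap[0,z']$, so it belongs to $C_{x'}(z')$. Thus (SC¹) holds.

Let $(x,w)$ be pairwise stable. By Lemma 3.1, $w=q$ and $q$ is final at $x$. Hence $q\in D(q)$, and condition 2 gives $q\in R$. If $q\in R_i$, Lemma 3.6(b) gives $h_x(q+\chi_i)=0<1=h_x(q)$, contrary to finality. Therefore $q\in T'$, and $\bar q_3$ is a solution.

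It remains to implement the oracle. Membership of a point $r$ in $R_1,R_2,R_3,T'$ depends only on $S$ at $\bar r_2$ and $\bar r_3$. Under condition 1, condition 2 involves only points of $[q,q+\mathbf 1]$, and an excluding point $p\in R_j$ has $p_k\in\{q_k,q_k+1\}$ for $k\ne j$. The points of $R_j$ with these two components prescribed form a segment, which is determined by $S(\bar p_3)$ if $j\in\{1,2\}$ and by $S(\bar p_2)$ if $j=3$. Thus at most four values of $S$ determine $h_x$.

Moreover, conditions 2 and 3 do not distinguish between values of $w_k$ below $q_k$. So $D(q)$ is a union of at most 27 explicitly computable boxes, and $h_x$ is affine on $D(q)$. Hence $C_x(z)$ can be computed, as a union of boxes, in polynomial time. ■

### 3.4. Three commodities

If both agents may depend on $S$, three commodities are enough.

**Lemma 3.8** *ITER is encoded by markets $(C_f,C_g)$ with three commodities in which $C_f$ is single-valued and satisfies (SC¹), and $g$ satisfies (SC²).*

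*Proof.* We use the planar sets of Section 3.2. Let $B$ be the set of points outside $U$ of the form $r+\chi_i$ with $r\in U_1\cup U_2$. Since $U_i+\chi_i\subseteq U$, such a point is $r+\chi_2$ with $r\in U_1$, or $r+\chi_1$ with $r\in U_2$. In particular, one of its components is congruent to 1 modulo 3.

We claim that if $q\notin B$, then $q+\chi_1$ and $q+\chi_2$ are not both in $B$. This is clear for $q\in U_1\cup U_2$. For any other $q$, a failure would give $(q_1+1,q_2-1)\in U_1$ and $(q_1-1,q_2+1)\in U_2$. Then $a=q_2-1$ is active and $a\le q_1<S(a)$, so $q-\chi_2\in U_1$. Since $q\notin B\cup U_1\cup U_2$, it follows that $q\in T$. This is impossible, because $q_2=a+1$ is not a node.

By the claim and $0\notin B$, the sets
$$H(b)=\{\mathbf N-q\mid q\in I^2\setminus B,\ |q|=b\}\qquad(b\in I)$$
are nonempty and satisfy (P2). Let $g$ be the function of Lemma 3.2, with input $b$ and outputs $w\in I^2$.

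Next, let $\delta(q)$ be $1$ on $U_1\cup U_2$, $0$ on $T\cup B$, and $-1$ elsewhere. A step in direction $\chi_i$ never changes $\delta$ from $1$ to $-1$. Hence $m(q)=\min\{N,\,|q|+\delta(q)\}$ is a nondecreasing map from $I^2$ to $I$. Let $f$ be given by (3.2) with inputs $w$, output $b$ and $h_w(b)=|b-m(\mathbf N-w)|$. Its only choice under $(w,z)$ is $(w,\min\{z,m(\mathbf N-w)\})$, so it satisfies (SC¹).

Each agent exhausts its quotas on the outputs of the other. For a pairwise stable $(w,b)$ and $q=\mathbf N-w$, finality for $f$ gives $b=m(q)$, and finality for $g$ gives $|q|=b$ and $q\notin B$. Since $|q|\le 2L<N$ on $U$, the equality $m(q)=|q|$ forces $\delta(q)=0$. Thus $q\in T$.

A call for $f$ needs one value of $m$. A call for $g$ reduces to searching at most two segments of the line $|q|=b$ for a point outside $B$. Among three consecutive points of this line, one has no component congruent to 1 modulo 3. It therefore suffices to inspect the first three points of each segment. In both cases $O(1)$ evaluations of $S$ are enough. ■

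## 4. Upper Bounds and the Main Theorems

We now turn to cost functions with both properties. The following example shows that they cannot be handled by first breaking ties.

**Example 4.1** Let $N=1$, and identify vectors with sets. The inputs are the six clauses
$$\neg\alpha\vee\beta,\quad\neg\beta\vee\gamma,\quad\neg\gamma\vee\delta,\quad\neg\delta\vee\alpha,\quad\alpha\vee\gamma,\quad\neg\beta\vee\neg\delta.$$
They cannot all be satisfied, and any two share at most one variable. The outputs form the set $\Lambda$ of the eight literals. For a set $X$ of clauses with complement $Q$, define
$$H(X)=\begin{cases}\{\emptyset\}&\text{if }Q=\emptyset,\\ \{\{l\},\{l'\}\}&\text{if }Q=\{l\vee l'\},\\ \{\Lambda\setminus\{\xi\},\,\Lambda\setminus\{\neg\xi\}\}&\text{if }|Q|\ge2\text{ and the variable }\xi\text{ occurs in all clauses of }Q,\\ \{\Lambda\}&\text{otherwise.}\end{cases}$$
Conditions (P1) and (P2) hold by comparing the four cases. Hence the function $f$ of Lemma 3.2 satisfies (SC²).

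For (SC¹), let $X\supseteq X'$, $Z\supseteq Z'$ and $Y\in C_X(Z)$. If $Z'$ contains no member of $H(X')$, take $Z'$ itself. Otherwise $Y\in H(X)$ by (P2), and $Y\subseteq Y''$ for some $Y''\in H(X')$ by (P1). If $Y''\subseteq Z'$, take $Y''$. If not, $Z'$ contains the other member $Y'$ of $H(X')$ and misses the single element of $Y''\setminus Y'$. Then $Y\cap Z'\subseteq Y'$.

Suppose that a single-valued selection from $C_f$ satisfied (SC¹). Under the output quota $\Lambda$, its selected set of literals would grow with $Q$. The singletons $Q$ select one literal from each clause, so two clauses select opposite literals $\xi$ and $\neg\xi$. When $Q$ consists of these two clauses, no choice contains both literals. Hence no such selection exists.

Ties can nevertheless be broken along any chain of quotas, in whatever order the quotas arise. For $x\in C_f(z)$ and $x'\in C_f(z')$, write $(z,x)\preceq(z',x')$ if $z\le z'$ and $x'\wedge z\le x$. This relation is reflexive and transitive. Since $x'\le (x'\wedge z)+(z'-z)$, it implies
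$$x'-x\le z'-z.\tag{4.1}$$

**Lemma 4.1** *Let the cost function $f$ satisfy (SC¹) and (SC²). If $(z^0,x^0)\preceq(z^1,x^1)$ and $z^0\le z\le z^1$, then one call finds $x\in C_f(z)$ with $(z^0,x^0)\preceq(z,x)\preceq(z^1,x^1)$.*

*Proof.* By (SC²) there is $x'\in C_f(z)$ with $x'\wedge z^0\le x^0$. Put $u=x'\vee(x^1\wedge z)\le z$. By (SC¹) there is $x\in C_f(u)$ with $x\ge x^1\wedge u=x^1\wedge z$. As $x'\le u$, we have $f(x)\le f(x')$, and so $x\in C_f(z)$. Also,
$$x\wedge z^0\le(x'\wedge z^0)\vee(x^1\wedge z^0)\le x^0.$$
The constraints $x\ge x^1\wedge z$ and $x\wedge z^0\le x^0$ define a box, so one call suffices. ■

This proof uses each of our three hypotheses once. With the lemma in hand, we can adapt the nested binary search of [6]. Put $\lambda=\lfloor\log_2(2N+1)\rfloor+1$.

**Lemma 4.2** *If the cost functions $f$ and $g$ both satisfy (SC¹) and (SC²), then a stable solution can be found with at most $12\lambda^n$ calls.*

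*Proof.* For $t\in[-\mathbf N,\mathbf N]$, put $z(t)=\mathbf N+(t\wedge0)$ and $z'(t)=\mathbf N-(t\vee0)$. Then $z(t)\vee z'(t)=\mathbf N$ and $z(t)-z'(t)=t$.

A *state* is a triple $\sigma=(t_\sigma,x_\sigma,y_\sigma)$ with $x_\sigma\in C_f(z(t_\sigma))$ and $y_\sigma\in C_g(z'(t_\sigma))$. Its *excess* is $e_\sigma=x_\sigma-y_\sigma$. A state of excess zero gives a stable solution. Write $\sigma\preceq\tau$ if
$$(z(t_\sigma),x_\sigma)\preceq(z(t_\tau),x_\tau)\quad\text{and}\quad(z'(t_\tau),y_\tau)\preceq(z'(t_\sigma),y_\sigma).$$
In that case $t_\sigma\le t_\tau$, and (4.1) gives
$$e_\tau-e_\sigma\le t_\tau-t_\sigma.\tag{4.2}$$
By Lemma 4.1, two calls insert a state between $\sigma$ and $\tau$ at any prescribed $t\in[t_\sigma,t_\tau]$.

We solve the following task by recursion on $W\subseteq V$. We are given $\sigma\preceq\tau$ such that $t_\sigma=t_\tau$ outside $W$ and $e_\sigma\le0\le e_\tau$ on $W$. We must find a state between them whose excess vanishes on $W$.

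If $W=\emptyset$, return $\sigma$. Otherwise fix $v\in W$ and repeat the following round. Put $\mu=\lfloor(t_\sigma(v)+t_\tau(v))/2\rfloor$. Insert states $\sigma',\tau'$ with $\sigma\preceq\sigma'\preceq\tau'\preceq\tau$, where $t_{\sigma'}$ and $t_{\tau'}$ arise from $t_\sigma$ and $t_\tau$ by setting component $v$ to $\mu$. By (4.2), they form a valid input for $W\setminus\{v\}$. Let $\rho$ be the state returned for this input.

- If $e_\rho(v)=0$, return $\rho$.
- If $e_\rho(v)>0$, then $\mu>t_\sigma(v)$ by (4.2). Replace $\tau$ by a state inserted between $\sigma$ and $\rho$ at $t_\rho-\chi_v$. By (4.2), its excess is nonnegative on $W$.
- If $e_\rho(v)<0$, then $\mu<t_\tau(v)$ by (4.2). Replace $\sigma$ by a state inserted between $\rho$ and $\tau$ at $t_\rho+\chi_v$. By (4.2), its excess is nonpositive on $W$.

Each unsuccessful round at least halves the number of integers in $[t_\sigma(v),t_\tau(v)]$ and leaves it positive. Hence there are at most $\lambda$ rounds. The number $Q_k$ of calls for $|W|=k$ thus satisfies $Q_0=0$ and $Q_k\le\lambda(Q_{k-1}+6)$, which gives $Q_n\le12(\lambda^n-1)$.

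We start with $W=V$, $\sigma=(-\mathbf N,0,y)$ and $\tau=(\mathbf N,x,0)$, where $x\in C_f(\mathbf N)$ and $y\in C_g(\mathbf N)$. This costs two more calls. ■

For two commodities, the hypotheses of Theorem 2.1 already give a fast algorithm.

**Lemma 4.3** *If $n=2$, $C$ satisfies (SC¹) and $C'$ satisfies (SC²), then a stable solution can be found with $O(\log^2N)$ calls.*

*Proof.* Take $x^*\in C(\mathbf N)$ and $y^*\in C'(x^*)$. If they are equal, $x^*$ is stable. Otherwise we may assume $y^*_1<x^*_1$. For $0\le s\le x_1^*$ and $r\in I$, put
$$\alpha(s)=\max\{r'\mid(s,r')\in C(s,N)\},\qquad\beta(r)=\min\{y_1\mid y\in C'(N,r)\}.$$
By (SC¹), $\alpha$ is well defined, nonincreasing and at least $x_2^*$. By (SC²), $\beta$ is nonincreasing and $\beta(x_2^*)\le y_1^*$. Hence $\beta\circ\alpha$ is a nondecreasing map of $\{0,\dots,x_1^*\}$ into itself. Each evaluation takes $O(\log N)$ calls, so binary search finds a fixed point $s$ with $O(\log^2N)$ calls.

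With $r=\alpha(s)$, we obtain $x=(s,r)\in C(s,N)$ and $y=(s,y_2)\in C'(N,r)$. If $y_2=r$, then $x$ is stable. If $y_2<r$, then (SC²) gives $y'\in C'(\mathbf N)$ with $y'\le y\le x$. By (SC¹) we have $y'\in C(y')$, so $y'$ is stable. ■

We can now combine the constructions with the algorithms.

**Theorem 4.1** *(a) If both sides have cost functions satisfying (SC¹) and (SC²), then a stable solution can be found with at most $12(\lfloor\log_2(2N+1)\rfloor+1)^n$ calls.*

*(b) Let one side have the M♮-convex cost function $g_0$, and let the other side range over any one of the following classes:*

1. *cost functions satisfying (SC¹), with $n=6$;*
2. *cost functions satisfying (SC²), with $n=4$;*
3. *consistent choice correspondences satisfying (SC¹) and (SC²), with $n=4$.*

*Then a stable solution always exists. Finding one takes $\Theta(N)$ calls in the worst case for deterministic algorithms, takes $\Omega(\sqrt N)$ calls for randomized algorithms, and is PLS-hard. The lower bounds also hold for finding a pairwise stable vector, and the bounds on calls hold even if each call returns the entire choice set.*

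*Proof.* Part (a) is Lemma 4.2. In (b), existence and the bound $O(N)$ follow from Theorem 2.1, since stability is symmetric in the two sides and $g_0$ has both properties. The lower bounds follow from Lemmas 3.7, 3.4 and 3.5, respectively, together with Lemma 2.1 and the PLS-completeness of ITER. ■

**Theorem 4.2** *Consider markets of two cost functions, one satisfying (SC¹) and the other (SC²). For $n=2$, a stable solution can be found with $O(\log^2N)$ calls. For every fixed $n\ge3$, finding one takes $\Theta(N)$ deterministic calls in the worst case and is PLS-hard.*

*Proof.* The upper bounds are Lemma 4.3 and Theorem 2.1. For $n=3$, the lower bounds follow from Lemma 3.8, Lemma 2.1 and the PLS-completeness of ITER. For $n>3$, add to both functions a positive linear cost for each further commodity. These commodities are never chosen, so (SC¹), (SC²) and the encoding are preserved. ■

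We have not determined the exact randomized complexity, nor whether the numbers of commodities in Theorem 4.1(b) are the least possible.

## References

[1] A. Alkan and D. Gale: Stable schedule matching under revealed preference. *Journal of Economic Theory*, **112** (2003) 289–306.

[2] D. Aldous: Minimization algorithms and random walk on the $d$-cube. *Annals of Probability*, **11** (1983) 403–413.

[3] K. Bando, K. Imamura, and Y. Kawase: Properties of path-independent choice correspondences and their applications to efficient and stable matchings. arXiv:2502.09265 (2025).

[4] Y.-K. Che, J. Kim, and F. Kojima: Stable matching in large economies. *Econometrica*, **87** (2019) 65–110.

[5] X. Chen, R. Gao, Y. Li, A. Rubinstein, and M. Yannakakis: Tarski fixed points in quasi-FPT queries. arXiv:2610.07055 (2026).

[6] C. Dang, Q. Qi, and Y. Ye: Computational models and complexities of Tarski's fixed points. Technical report, Stanford University (2011).

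[7] A. Eguchi, S. Fujishige, and A. Tamura: A generalized Gale-Shapley algorithm for a discrete-concave stable-marriage model. *Algorithms and Computation (ISAAC 2003)*, Lecture Notes in Computer Science, **2906** (2003) 495–504.

[8] K. Etessami, C. Papadimitriou, A. Rubinstein, and M. Yannakakis: Tarski's theorem, supermodular games, and the complexity of equilibria. *Innovations in Theoretical Computer Science* (2020); arXiv:1909.03210.

[9] R. Farooq and A. Shioura: A note on the equivalence between substitutability and M♮-convexity. *Pacific Journal of Optimization*, **1** (2005) 243–252.

[10] R. Farooq and A. Tamura: A new characterization of M♮-convex set functions by substitutability. *Journal of the Operations Research Society of Japan*, **47** (2004) 18–24.

[11] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani: The complexity of gradient descent: CLS = PPAD ∩ PLS. *Journal of the ACM*, **70** (2023) Article 7.

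[12] T. Fleiner: A fixed point approach to stable matchings and some applications. *Mathematics of Operations Research*, **28** (2003) 103–126.

[13] D. S. Johnson, C. H. Papadimitriou, and M. Yannakakis: How easy is local search? *Journal of Computer and System Sciences*, **37** (1988) 79–100.

[14] T. Morioka: Classification of search problems and their definability in bounded arithmetic. Master's thesis, University of Toronto (2001).

[15] K. Murota: *Discrete Convex Analysis* (Society for Industrial and Applied Mathematics, Philadelphia, 2003).

[16] R. E. Smithson: Fixed points of order preserving multifunctions. *Proceedings of the American Mathematical Society*, **28** (1971) 304–310.

[17] M. Sotomayor: Three remarks on the many-to-many stable matching problem. *Mathematical Social Sciences*, **38** (1999) 55–70.

[18] Tarski fixed points in quasipolynomial time. Preprint, arXiv:2612.38252 (2026).
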